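# Zero-Regret Parameter Transfer by Averaging Well-Separated Spline Models under Gaussian Errors of Known Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Zhang (2023) average a target-only spline fit with $M$ fits that import $p$ linear coefficients from source models. We ask how far their protection against negative transfer can be strengthened. We use in-sample prediction risk and Gaussian errors of known variance, and we allow arbitrary misspecification. If all candidates refit the same spline space, no procedure can always match the best of them. If the candidates have suitably different knots, an explicit estimator has strictly smaller risk than the target-only fit and every source fit, at every mean vector. Under a standard design condition, it suffices to vary order $\log(M+1)$ knots, and this order is necessary when $2\le M\le 2^p$. The underlying result is an oracle inequality with leading constant one and no remainder. It holds for any $M+1$ least squares models, each having at least $19\log M+15$ degrees of freedom outside each of the others, measured by a projection trace. The constant 19 cannot be lowered below $2/(1-\log 2)\approx 6.52$. Unless all candidates coincide, no procedure can match the best fixed weights in the same exact sense.

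**Keywords:** lower bound, model averaging, negative transfer, oracle inequality, Stein estimation

## 1. Introduction

A small study can often obtain regression coefficients from other studies even when it cannot obtain their data. These coefficients may improve prediction, but they cause negative transfer when the populations differ too much. Since the useful sources are seldom known beforehand, a procedure has to choose among them, and one expects this choice to have a price.

Hu and Zhang (2023) studied this problem for partially linear additive models. Their Trans-SMAP procedure inserts each source coefficient into the target model and averages the resulting candidates by cross-validation. They give conditions for asymptotic optimality when the target is misspecified, and for concentration of the weights on informative sources when it is correct. Their Corollary 3 addresses negative transfer by comparing the orders of two upper bounds on the risk. All their candidates share one spline fit, although they close by suggesting that the number of knots might also be transferred. Zhang et al. (2025) subsequently proposed transfer weights based on Q-aggregation, and Chakraborty and Maity (2026) studied the cost of adapting to unknown source biases.

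Sharper finite-sample guarantees come from the aggregation literature. Leung and Barron (2006) match the best of $M+1$ least squares fits up to $4\sigma^2\log(M+1)$. This order cannot be improved for general collections (Tsybakov, 2003; Bellec, 2018); see Peng (2026) for recent minimax theory. For ordered smoothers, Bellec and Yang (2020) reduce the remainder to a constant multiple of $\sigma^2$.

Existing dominance results use other benchmarks. Hansen (2014) improves on the largest nested model, and Chen et al. (2023) improve on the nested model selected by an AIC-type criterion. For non-nested models, Cui and Yang (2026) compare the averaging and selection oracles. We know of no earlier general procedure whose risk lies below the minimum of the candidates' risks everywhere.

In this article we construct such a procedure. When well-separated models give very different fits, averaging them reduces the risk. When they give similar fits, Stein shrinkage reduces it. One of these savings always covers the cost of choosing. In a semiparametric model, the analyst can create the required separation by moving knots.

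For in-sample risk under Gaussian errors of known variance, our contributions are as follows.

- We give a closed-form estimator that strictly dominates all candidates simultaneously whenever their mutual separation is at least $19\log M+15$. Under a design condition, shifted knots and suitable transferred knot numbers provide this separation.

- We prove lower bounds for all procedures. Distinct nested candidates cannot be matched simultaneously, and logarithmic separation is necessary in general. The result also cannot be extended from the best candidate to the best fixed weights.

Section 2 describes the framework and the procedure. Section 3 states the upper and lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2. Parameter Transfer with Separated Candidates

We first define the candidates and the regret, and then describe the estimator.

### 2.1 Model Framework

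The target responses satisfy
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $\sigma^2$ is known and $\mu\in\mathbb R^n$ is arbitrary. The working model is $\mu_i=x_i^T\beta+\sum_{l=1}^q g_l(z_{il})$, with $x_i\in\mathbb R^p$, $p\ge1$, and $z_i\in[0,1]^q$. Let $X$ have rows $x_i^T$.

Each of $M\ge1$ sources supplies an estimate $\widehat\beta^{(m)}$. Candidate $m=0,\dots,M$ also has a finite knot set $T_m\subset(0,1)$ for $g_1$, which may come from the source or from the analyst. The estimates, knots and covariates are independent of $\varepsilon$, and all risks are conditional on them. Nothing else is assumed about the sources.

Fix a degree $r\ge1$, and let $\mathcal S(T)$ be the splines of degree $r$ on $[0,1]$ with simple knots $T$. For a function $f$, write $\boldsymbol f=(f(z_{11}),\dots,f(z_{n1}))^T$. Let $\mathcal Z\subset\mathbb R^n$ be spanned by the spline columns for $g_2,\dots,g_q$, and put
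$$\mathcal U_m=\{\boldsymbol f:f\in\mathcal S(T_m)\}+\mathcal Z.$$
We assume that the columns of $X$ are linearly independent modulo each $\mathcal U_m$. The candidate models are the affine spaces
$$\mathcal A_0=\operatorname{col}(X)+\mathcal U_0,\qquad \mathcal A_m=X\widehat\beta^{(m)}+\mathcal U_m\quad(m=1,\dots,M).\tag{1}$$

Let $\mathcal V_m$ be the linear space parallel to $\mathcal A_m$, with dimension $d_m$. Let $P_m$ and $\Pi_m$ be the orthogonal projections onto $\mathcal V_m$ and $\mathcal A_m$. Write $R(\delta,\mu)=E\|\delta(y)-\mu\|^2$. The least squares fit $\widehat\mu_m=\Pi_my$ has risk
$$R_m(\mu)=\|\mu-\Pi_m\mu\|^2+\sigma^2d_m.$$
The minimax regret is
$$\mathrm{Reg}^*=\inf_\delta\sup_{\mu\in\mathbb R^n}\Big\{R(\delta,\mu)-\min_mR_m(\mu)\Big\}.$$
It is nonnegative, because the minimax risk over $\mathcal A_m$ is $\sigma^2d_m$.

**Remark 1** The fit $\widehat\mu_0$ is the target-only estimator of Hu and Zhang (2023). Their source candidates retain its spline coefficients, whereas ours refit them. With common knots, refitting never increases the risk. Indeed, their candidate also lies in $\mathcal A_m$, and its linear part is an oblique projection whose squared Frobenius norm is at least $d_m$. The two versions coincide when $X$ is orthogonal to the spline columns. All bounds below refer to the refitted candidates.

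### 2.2 Model Averaging Prediction Procedure

We measure the degrees of freedom of model $m$ outside model $j$ by
$$D_{mj}=\operatorname{tr}\{P_m(I-P_j)\}=\|(I-P_j)P_m\|_F^2.$$
This quantity does not involve $y$, and it vanishes exactly when $\mathcal V_m\subseteq\mathcal V_j$. For orthogonal regressors, it counts the variables in model $m$ that are absent from model $j$.

> **Algorithm 1**
>
> **Input:** The response $y$, the candidate models, $\sigma^2$, and a number $D>2$.
>
> **Step 1.** Compute the Mallows criteria $\widehat R_m=\|y-\widehat\mu_m\|^2+\sigma^2(2d_m-n)$ and weights $\widehat w_m\propto\exp\{-\widehat R_m/(8\sigma^2)\}$ summing to one.
>
> **Step 2.** Let $\mathcal N_m=\{j:D_{mj}\ge D\}$. For $j\in\mathcal N_m$, compute $e_{mj}=\widehat\mu_m-\Pi_j\widehat\mu_m$ and $\omega_{mj}\propto(\sigma^2+\|e_{mj}\|^2)^{-(D-2)/4}$, with $\sum_{j\in\mathcal N_m}\omega_{mj}=1$.
>
> **Step 3.** Form the corrections
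> $$h_m=-\frac49(D-2)\sigma^2\sum_{j\in\mathcal N_m}\omega_{mj}\frac{P_me_{mj}}{\sigma^2+\|e_{mj}\|^2},$$
> where an empty sum is zero.
>
> **Output:** $\widetilde\mu=\sum_{m=0}^M\widehat w_m(\widehat\mu_m+h_m)$.

**Remark 2** Exponential Mallows weights and their risk identity are due to Leung and Barron (2006). The corrections use the superharmonic method of Stein (1981) and the multiple shrinkage idea of George (1986). Our contribution is to shrink each fit toward the other models so that the two savings complement each other. The algorithm needs $O(M^2)$ projections and no numerical optimization.

## 3. Theoretical Properties

Section 3.1 gives conditions for zero regret, and Section 3.2 shows what no procedure can achieve. Theorems 1, 3(i), 4 and 5 concern general affine subspaces $\mathcal A_0,\dots,\mathcal A_M$, which need not have the form (1).

### 3.1 Simultaneous Dominance under Separation

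**Theorem 1** *Let $D\ge19\log M+15$.*

*(i) If $D_{mj}\ge D$ for all $m\ne j$, then for every $\mu\in\mathbb R^n$,*
$$R(\widetilde\mu,\mu)<E\Big(\min_m\widehat R_m\Big)\le\min_mR_m(\mu).\tag{2}$$
*In particular, $\mathrm{Reg}^*=0$.*

*(ii) If $\max(D_{mj},D_{jm})\ge D$ for all $m\ne j$, then for every $\mu\in\mathbb R^n$,*
$$R(\widetilde\mu,\mu)\le E\Big(\min_m\widehat R_m\Big)+3\sigma^2Me^{-D/40}.$$

The minimized Mallows criterion is usually regarded as too optimistic (Tibshirani and Rosset, 2019). Part (i) shows that, for separated models, an estimator can actually achieve it.

Part (ii) permits nested models and is a by-product of the same proof. Frobenius distances already enter the analyses of Bellec (2018) and Bellec and Yang (2020), whose methods may also give exponentially small remainders. Our main point is that the remainder disappears in part (i).

We apply Theorem 1 to two choices of knots.

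- *Shifted knots.* Take integers $K>s>8\log M$. Choose words $\zeta_0,\dots,\zeta_M\in\{0,1\}^s$, with $\zeta_0=0$, at pairwise Hamming distance at least $s/4$. Appendix A.3 shows that they exist. Put $\zeta_{mi}=0$ for $i>s$ and
$$T_m=\{(i+\zeta_{mi}/2)/K:1\le i<K\}.$$
The target keeps its equally spaced knots, and only the first $s$ knots vary.

- *Transferred knot numbers.* Candidate $m$ uses $T_m=\{i/k_m:1\le i<k_m\}$, where the integers $k_0,\dots,k_M$ are distinct.

**Condition 1** *There is $\lambda>0$ such that, for all $f\in\mathcal S(\bigcup_mT_m)$ and $v\in\mathcal Z+\operatorname{col}(X)$,*
$$\|\boldsymbol f\|^2\le\frac n\lambda\int_0^1f^2,\qquad\|\boldsymbol f+v\|^2\ge\lambda n\inf_{a\in\mathbb R}\int_0^1(f-a)^2.$$

Condition 1 is a norm equivalence of the kind commonly used for additive splines (Huang, 1998). Appendix A.1 verifies it for regular random designs with $p\le n^{2/3}$ and at most $n^{1/3}$ knot intervals in either scheme.

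**Corollary 2** *Suppose Condition 1 holds. There are $c,C>0$, depending only on $r$ and $\lambda$, such that Algorithm 1 has the following properties. In each case, $D$ is the largest value allowed by the relevant part of Theorem 1.*

*(i) For shifted knots with $s\ge C\log(M+1)$, inequality (2) holds.*

*(ii) For transferred knot numbers in $[K,2K)$ with $K\ge C$, inequality (2) holds.*

*(iii) For transferred knot numbers that are all at least $K\ge C\log(M+1)$, we have $R(\widetilde\mu,\mu)\le\min_mR_m(\mu)+\sigma^2e^{-cK}$ for every $\mu$.*

Parts (i) and (ii) exclude negative transfer exactly while retaining the full benefit of the best source candidate. They hold for all source estimates, even when $p=1$. Hu and Zhang (2023) assume $M\le n$ and a polynomially growing number of knots. In that regime, part (i) changes only a vanishing fraction of the knots.

To interpret part (i), suppose $\mu=X\beta+\boldsymbol g$, and let $\alpha=\max_m\operatorname{dist}(\boldsymbol g,\mathcal U_m)$. By Condition 1, the spaces $\mathcal U_m$ have a common dimension $d$. Hence (2) gives
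$$R(\widetilde\mu,\mu)<\sigma^2d+\min\Big\{\sigma^2p+\alpha^2,\ \min_{m\ge1}\big(\|X(\widehat\beta^{(m)}-\beta)\|+\alpha\big)^2\Big\}.$$
There is no term for searching among the sources.

### 3.2 Lower Bounds for All Procedures

We first show that the knots must vary.

**Theorem 3** *(i) If $\mathcal V_m\subseteq\mathcal V_j$ and $\mathcal A_m\ne\mathcal A_j$ for some $m,j$, then $\mathrm{Reg}^*>0$. If also $\mathcal A_m\subset\mathcal A_j$, then*
$$\mathrm{Reg}^*\ge\frac{\sigma^2e^{-t}}{9t},\qquad t=d_j-d_m+1.$$

*(ii) In model (1), suppose $T_1,\dots,T_M$ contain a common knot set and have at most $s$ further knots each. Then there are values of the source estimates for which*
$$\mathrm{Reg}^*\ge\sigma^2\big\{0.3\min(p,\lfloor\log_2M\rfloor)-s\big\}.$$

With common knots, every source model is nested in the target model, so part (i) rules out zero regret. It also shows that Theorem 1(ii) cannot have a remainder that decays faster than exponentially in $D$. By part (ii), the number of varying knots in Corollary 2(i) has the optimal order when $2\le M\le2^p$.

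Logarithmic separation is also necessary in Theorem 1(i).

**Theorem 4** *Fix $0<c<2/(1-\log2)$. Let the candidates be $M+1$ mutually orthogonal linear subspaces of dimension $D=\lfloor c\log M\rfloor$ that span $\mathbb R^n$, so that $D_{mj}=D$ for $m\ne j$. Then there is $c'>0$ such that $\mathrm{Reg}^*\ge c'\sigma^2\log M$ for all large $M$.*

Finally, Theorem 1 of Hu and Zhang (2023) uses the best fixed weights as its benchmark. Let $R_w(\mu)$ be the risk of $\sum_mw_m\widehat\mu_m$, for $w$ in the probability simplex $\mathcal W$.

**Theorem 5** *If $\mathcal A_0,\dots,\mathcal A_M$ are not all equal, then*
$$\inf_\delta\sup_\mu\Big\{R(\delta,\mu)-\inf_{w\in\mathcal W}R_w(\mu)\Big\}>0.$$

Thus suitable knots remove the regret against the best candidate, but no choice of knots removes the regret against the best fixed average.

## 4. Concluding Remarks

For in-sample risk under Gaussian errors of known variance, well-separated spline spaces allow one estimator to outperform every transfer candidate. The saving comes from averaging and shrinking the spline fits, in a way reminiscent of averaged shifted histograms (Scott, 1985). The result therefore does not conflict with lower bounds for estimating $\beta$ alone.

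Several questions remain. First, the best constant in Theorem 1(i) lies between $2/(1-\log2)$ and 19, and we have not determined it. Second, our constants for splines are conservative. They give no guarantee for very small bases, and we report no numerical study. Third, Hu and Zhang (2023) allow heteroscedastic, non-Gaussian errors and use out-of-sample risk. Our exact results do not cover that setting or an unknown variance.

## Appendix A. Technical Details

By rescaling, we take $\sigma=1$ throughout. Write $\Pi_my=P_my+b_m$, where $b_m\perp\mathcal V_m$.

### A.1 Verification of Condition 1

Fix $q$ and the spline degrees, and suppose that the following hold, with bounds independent of $n$.

- The pairs $(x_i,z_i)$ are i.i.d., and the joint density of $z_i$ is bounded above and away from zero.
- The coordinates of $x_i$ and the eigenvalues of $E(x_ix_i^T)$ are bounded, and $p\le n^{2/3}$.
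- The eigenvalues of $E\operatorname{var}(x_i\mid z_i)$ are bounded away from zero.
- For each component, all distinct knots and endpoints are at least $n^{-2/3}$ apart.

For $\bigcup_mT_m$, the last requirement holds in both schemes if $n\ge8$ and each candidate has at most $n^{1/3}$ intervals.

Consider $F=a+x^Tb+\sum_lf_l(z_l)$, where the $f_l$ are splines with $\int f_l=0$ and $f_1\in\mathcal S(\bigcup_mT_m)$. Conditioning on $z$ gives $\|b\|^2\lesssim EF^2$. Consequently,
$$a^2+\sum_l\int f_l^2\lesssim E(F-x^Tb)^2\lesssim EF^2.\tag{3}$$
A polynomial $f$ of bounded degree satisfies $\sup_If^2\lesssim|I|^{-1}\int_If^2$ on any interval $I$. Hence $\sup F^2\lesssim n^{2/3}EF^2$.

Let $\psi$ list an orthonormal basis of this function space under the covariate law. Its length $N$ and $B=\sup\|\psi\|^2$ are both $O(n^{2/3})$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), all eigenvalues of $n^{-1}\sum_i\psi_i\psi_i^T$ lie in $[1/2,3/2]$ with probability at least $1-2Ne^{-n/(10B)}$, which tends to one. On this event, the density bound and (3) give Condition 1 with a fixed $\lambda$.

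### A.2 Proof of Theorem 1

The map $y\mapsto\widetilde\mu$ is smooth, and it and its first derivatives grow at most polynomially. By Stein (1981), its risk is $EU$, where
$$U=\|y-\widetilde\mu\|^2+2\operatorname{div}\widetilde\mu-n.$$
Also $E\widehat R_m=R_m(\mu)$, which gives the second inequality in (2). We bound $U-\min_m\widehat R_m$ at every $y$, writing $w_m=\widehat w_m$.

**Step 1: the saving from averaging.** Let $\bar\mu=\sum_mw_m\widehat\mu_m$ and $\bar h=\sum_mw_mh_m$. Define
$$V=\sum_mw_m\|\widehat\mu_m-\bar\mu\|^2,\qquad H=\sum_mw_m\|h_m-\bar h\|^2,$$
$$Q=\sum_mw_m\langle\widehat\mu_m-\bar\mu,h_m-\bar h\rangle.$$
Since $\nabla\widehat R_m=2(y-\widehat\mu_m)$, we have $\nabla w_m=w_m(\widehat\mu_m-\bar\mu)/4$. Thus
$$\operatorname{div}\widetilde\mu=\sum_mw_m(d_m+\operatorname{div}h_m)+\tfrac14(V+Q).$$
Because $h_m\in\mathcal V_m$ is orthogonal to $y-\widehat\mu_m$,
$$\|y-\widetilde\mu\|^2=\sum_mw_m\big(\|y-\widehat\mu_m\|^2+\|h_m\|^2\big)-(V+2Q+H).$$
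It follows that
$$U=\sum_mw_m\big(\widehat R_m+\|h_m\|^2+2\operatorname{div}h_m\big)-\tfrac12V-\tfrac32Q-H.$$
Now $\tfrac32|Q|\le\tfrac32\sqrt{VH}\le\tfrac14V+\tfrac94H$ and $H\le\sum_mw_m\|h_m\|^2$. Therefore
$$U\le\sum_mw_m\big(\widehat R_m+\tfrac94\|h_m\|^2+2\operatorname{div}h_m\big)-\tfrac14V.\tag{4}$$

**Step 2: the saving from shrinkage.** Suppose $\mathcal N_m\ne\emptyset$. In this step, sums and minima over $j$ run over $\mathcal N_m$. Put
$$\gamma=\frac{D-2}4,\qquad\rho_{mj}=\|e_{mj}\|^2,\qquad\rho_m=\min_j\rho_{mj},\qquad S_m=\sum_j(1+\rho_{mj})^{-\gamma}.$$
The affine map $e_{mj}$ has Jacobian $(I-P_j)P_m$ and takes values in $\mathcal V_j^\perp$. With $\Delta$ denoting the Laplacian, this gives
$$\nabla\rho_{mj}=2P_me_{mj},\qquad\|\nabla\rho_{mj}\|^2\le4\rho_{mj},\qquad\Delta\rho_{mj}=2D_{mj}\ge2D.$$
Consequently,
$$\Delta(1+\rho_{mj})^{-\gamma}\le-\gamma\{2D-4(\gamma+1)\}(1+\rho_{mj})^{-\gamma-1}=-\frac{(D-2)^2}4(1+\rho_{mj})^{-\gamma-1}.$$
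Algorithm 1 sets $h_m=\tfrac89\nabla\log S_m$, so
$$\tfrac94\|h_m\|^2+2\operatorname{div}h_m=\frac{16}9\,\frac{\Delta S_m}{S_m}.$$
For $a_j=(1+\rho_{mj})^{-1}$, the power mean inequality yields
$$\frac{\sum_ja_j^{\gamma+1}}{\sum_ja_j^\gamma}\ge\Big(\frac1{|\mathcal N_m|}\sum_ja_j^\gamma\Big)^{1/\gamma}\ge\frac{M^{-1/\gamma}}{1+\rho_m}.$$
Combining these relations,
$$\tfrac94\|h_m\|^2+2\operatorname{div}h_m\le-\frac{\Gamma^2}{1+\rho_m},\qquad\Gamma=\tfrac23(D-2)M^{-2/(D-2)}.\tag{5}$$

**Step 3: combining the savings.** Let $W_m=\sum_{j\in\mathcal N_m}w_j\le1$. Since $\widehat\mu_j\in\mathcal A_j$, we have $\|\widehat\mu_m-\widehat\mu_j\|^2\ge\rho_{mj}$. Hence
$$V=\tfrac12\sum_{m,j}w_mw_j\|\widehat\mu_m-\widehat\mu_j\|^2\ge\tfrac12\sum_{m:\,\mathcal N_m\ne\emptyset}w_mW_m\rho_m.$$
Set $G=\Gamma/\sqrt2-1/8$. The arithmetic–geometric mean inequality gives
$$\frac{\Gamma^2}{1+\rho_m}+\frac{W_m\rho_m}8\ge\Gamma\sqrt{\frac{W_m}2}-\frac{W_m}8\ge G\sqrt{W_m}.$$
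If $\mathcal N_m$ is empty, then $h_m=0$ and $W_m=0$. Thus (4) and (5) imply
$$U\le\sum_mw_m\widehat R_m-G\sum_mw_m\sqrt{W_m}.\tag{6}$$
Using $e^{-x}\ge1-x$, we obtain $G\ge\frac{\sqrt2}3(D-2-2\log M)-\frac18$. The assumption $D\ge19\log M+15$ then gives both
$$G\ge8\log M+6\qquad\text{and}\qquad G\ge\Big(\frac{13\sqrt2}{45}-\frac1{120}\Big)D\ge0.4D.\tag{7}$$

**Step 4: the cost of choosing.** Let $*$ minimize $\widehat R_m$, so that $w_*$ is the largest weight. Put $\nu=1-w_*\in(0,1)$. By Jensen's inequality,
$$\sum_mw_m(\widehat R_m-\widehat R_*)=8\sum_{m\ne*}w_m\log\frac{w_*}{w_m}\le8\nu\log\frac M\nu.\tag{8}$$

In case (i), $W_m=1-w_m\ge\nu$ for every $m$. Since $\sqrt\nu\log(1/\nu)\le2/e$, relations (6)–(8) give
$$U-\widehat R_*\le\sqrt\nu\,(8\log M+16/e-G)\le\sqrt\nu\,(16/e-6)<0.$$

In case (ii), each unordered pair is counted at least once in $\sum_mw_mW_m$. Hence
$$\sum_mw_m\sqrt{W_m}\ge\sum_mw_mW_m\ge\tfrac12\Big(1-\sum_mw_m^2\Big)\ge\frac\nu2.$$
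Using $\nu\log(a/\nu)\le a/e$ for $a>0$, we obtain
$$U-\widehat R_*\le8\nu\log\frac{Me^{-D/40}}\nu\le3Me^{-D/40}.$$
Taking expectations proves both parts. ∎

### A.3 Proof of Corollary 2

The following lemma turns separation of knots into separation of models.

**Lemma 6** *Assume Condition 1. Suppose the gaps between consecutive points of $T_m\cup\{0,1\}$ lie in $[\eta,8\eta]$. If $L$ knots of $T_m$ are at distance at least $\eta/8$ from $T_j$, then $D_{mj}\ge c_1L$, where $c_1>0$ depends only on $r$ and $\lambda$.*

**Proof** List $T_m\cup\{0,1\}$ as $0=t_0<t_1<\cdots$, and continue beyond 1 with spacing $\eta$. For $t_i\in T_m$, let $B_i$ be the normalized B-spline with knots $t_i,\dots,t_{i+r+1}$. Its restriction to $[0,1]$ belongs to $\mathcal S(T_m)$, and $0\le B_i\le1$. The B-spline recursion (de Boor, 2001) gives
$$B_i(z)=\frac{(z-t_i)_+^r}{\prod_{l=1}^r(t_{i+l}-t_i)}\qquad(z\le t_{i+1}).$$

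Among the indices of the $L$ given knots, choose a set $\mathcal I$ of at least $L/(r+2)$ that are congruent modulo $r+2$. The corresponding B-splines have disjoint supports. The windows $I_i=(t_i-\eta/8,t_i+\eta/8)\subset[0,1]$, $i\in\mathcal I$, are also disjoint.

Take $f=\sum_{i\in\mathcal I}a_iB_i$ and any $f_1\in\mathcal S(T_j)$. On $I_i$, we have $f=a_iB_i$, while $f_1$ is a polynomial of degree at most $r$. Let $\kappa_r>0$ be the squared $L^2[-1,1]$ distance from $z_+^r$ to such polynomials. Rescaling each window gives
$$\int_0^1(f-f_1)^2\ge\frac{\kappa_r(\eta/8)^{2r+1}}{(r!)^2(8\eta)^{2r}}\sum_ia_i^2.$$
Also $\int_0^1f^2\le8(r+1)\eta\sum_ia_i^2$. Thus $\int(f-f_1)^2\ge c_0\int f^2$, with $c_0>0$ depending only on $r$.

Every element of $\mathcal V_j$ has the form $\boldsymbol f_1+v$ with $v\in\mathcal Z+\operatorname{col}(X)$, and $\mathcal S(T_j)$ contains the constants. Condition 1 therefore gives
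$$\|(I-P_j)\boldsymbol f\|^2\ge\lambda c_0n\int_0^1f^2\ge\lambda^2c_0\|\boldsymbol f\|^2.$$
The first inequality shows that the vectors $\boldsymbol f$ form an $|\mathcal I|$-dimensional subspace of $\mathcal V_m$. Summing over an orthonormal basis of this subspace yields $D_{mj}\ge\lambda^2c_0L/(r+2)$. ∎

We now prove the corollary.

*Shifted knots.* By Hoeffding's inequality, at most a fraction $e^{-s/8}$ of all words lie within distance $s/4$ of a given word. Since $Me^{-s/8}<1$, the required $M+1$ words can be chosen greedily, starting from zero.

All knots lie on the grid of width $\eta=1/(2K)$, and all gaps lie in $[\eta,3\eta]$. If $\zeta_{mi}\ne\zeta_{ji}$, the $i$th knot of $T_m$ is not in $T_j$, so its distance from $T_j$ is at least $\eta$. Lemma 6 gives $D_{mj}\ge c_1s/4$. This exceeds $19\log M+15$ when $C$ is large, proving (i).

*Transferred knot numbers.* Suppose $k_m$ does not divide $k_j$ and $k_j\le2k_m$. Put $a=k_m/\gcd(k_m,k_j)\ge2$. As $i$ runs over $0,\dots,k_m-1$, the fractional part of $ik_j/k_m$ takes each value $0,1/a,\dots,(a-1)/a$ equally often. At least $\lfloor a/2\rfloor\ge a/3$ of these values lie in $[1/4,3/4]$.

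Hence at least $k_m/3$ knots of $T_m$ are at distance at least $1/(4k_j)\ge1/(8k_m)$ from $T_j$. Lemma 6 with $\eta=1/k_m$ gives $D_{mj}\ge c_1k_m/3$.

In (ii), this applies to every ordered pair. Since $M<K$, Theorem 1(i) applies when $K$ is large. In (iii), it applies whenever $k_m>k_j$. For large $C$, Theorem 1(ii) then gives the remainder $3Me^{-c_1K/120}\le e^{-c_1K/240}$. ∎

### A.4 Proof of Theorem 3

*Part (i).* We use the change-of-measure idea of Brown and Low (1996). Translate so that $\mathcal A_m=\mathcal V_m$. Choose $u=b_j+u_1$ with $u_1\in\mathcal V_j\cap\mathcal V_m^\perp$ and $\|u\|^2>d_j-d_m$. This is possible if $d_j>d_m$. If $d_j=d_m$, it holds with $u_1=0$, because $b_j\ne0$. In both cases, $u\perp\mathcal V_m$ and $u+\mathcal V_m\subseteq\mathcal A_j$.

Let $v\sim N(0,\tau P_m)$, and let $E_0$ and $E_1$ denote joint expectations under $\mu=v$ and $\mu=v+u$. Under either law, the Bayes risk for estimating $v$ is $d_m\tau/(1+\tau)$.

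Suppose $\delta$ has regret at most $\epsilon$. Put $\delta'=(I-P_m)\delta$ and $\epsilon'=\epsilon+d_m/(1+\tau)$. Comparison with candidates $m$ and $j$, respectively, gives
$$E_0\|\delta'\|^2\le\epsilon',\qquad E_1\|\delta'-u\|^2\le d_j-d_m+\epsilon'.$$
The likelihood ratio between the two laws of $y$ is $\exp(u^Ty-\|u\|^2/2)$, with second moment $e^{\|u\|^2}$ under $E_0$. By Cauchy–Schwarz, $E_1\|\delta'\|\le e^{\|u\|^2/2}\sqrt{\epsilon'}$. Expanding the square and letting $\tau\to\infty$ yields
$$0<\|u\|^2-(d_j-d_m)\le\epsilon+2\|u\|e^{\|u\|^2/2}\sqrt\epsilon.$$
Thus $\epsilon$ is bounded away from zero.

If $\mathcal A_m\subset\mathcal A_j$, then $b_j=0$ and we can take $\|u\|^2=t$. The last display becomes $1\le\epsilon+2\sqrt{te^t\epsilon}$, which forces $\epsilon\ge e^{-t}/(9t)$.

*Part (ii).* This is a standard hypercube argument. Let $\mathcal U$ be the space formed from $\mathcal Z$ and the splines with the common knots, with dimension $d$ and projection $P$. Then $\mathcal U\subseteq\mathcal V_m$ and $d_m\le d+s$ for $m\ge1$.

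Put $\ell=\min(p,\lfloor\log_2M\rfloor)$. Since $(I-P)X$ has rank $p$, its range contains orthonormal vectors $u_1,\dots,u_\ell$. Choose the source estimates so that $(I-P)X\widehat\beta^{(m)}$ runs through all vectors $\sum_i\xi_iu_i$ with $\xi_i=\pm1$.

Use the prior $\mu=v+\sum_i\xi_iu_i$, with $v\sim N(0,\tau P)$ and independent uniform signs. Every such $\mu$ belongs to a source model, so $\min_mR_m(\mu)\le d+s$.

Let $\pi_i=\Pr(\xi_i=1\mid y)$, and let $\Phi$ be the standard normal distribution function. The Bayes risk for $\xi_i$ is
$$E\{4\pi_i(1-\pi_i)\}\ge2E\min(\pi_i,1-\pi_i)=2\Phi(-1)>0.3.$$
The total Bayes risk is therefore at least $d\tau/(1+\tau)+0.3\ell$. Subtract $d+s$ and let $\tau\to\infty$. ∎

### A.5 Proof of Theorem 4

Write $y=(y_0,\dots,y_M)$ in blocks of length $D$. Choose $t>1$ with $c\{t-\log(1+t)\}/2<1$. Draw a block $J$ uniformly, give it mean $N(0,tI_D)$, and set the other means to zero. Then $\min_mR_m(\mu)\le D$.

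Define
$$L_m=(1+t)^{-D/2}\exp\Big\{\frac{t\|y_m\|^2}{2(1+t)}\Big\},\qquad\bar L=\frac1{M+1}\sum_mL_m.$$
The posterior probability of block $m$ is $\pi_m=L_m/\{(M+1)\bar L\}$, and its posterior mean is $\pi_mty_m/(1+t)$. Hence the Bayes risk equals
$$tD-\frac{t^2}{(1+t)^2}E\sum_m\pi_m^2\|y_m\|^2=tD-\frac{t^2}{(1+t)^2}E\big(\pi_J\|y_J\|^2\big).$$

Since $\bar L$ is the marginal density of $y$ relative to $N(0,I_n)$, we have $\Pr(\bar L\le a)\le a$ for all $a>0$. Moreover, $\|y_J\|^2\sim(1+t)\chi_D^2$, so
$$\log L_J=\frac D2\{t-\log(1+t)\}+o_p(D).$$
By the choice of $t$, it follows that $\pi_J\to0$ in probability. As $\pi_J\le1$, Cauchy–Schwarz gives
$$E\big(\pi_J\|y_J\|^2\big)\le(E\pi_J^2)^{1/2}(1+t)\sqrt{D(D+2)}=o(D).$$
Thus $\mathrm{Reg}^*\ge\{t-1-o(1)\}D$. ∎

### A.6 Proof of Theorem 5

If all $\mathcal V_m$ are equal, apply Theorem 3(i). Otherwise, let $\mathcal U=\bigcap_m\mathcal V_m$, with projection $P$. Choose $k$ and a nonzero $v\in\mathcal V_k\cap\mathcal U^\perp$.

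Fix $w$ with positive entries. The corresponding average is $Ly+b$, where $L=\sum_mw_mP_m$ and $b=\sum_mw_mb_m\perp\mathcal U$. The symmetric matrix $L$ is the identity on $\mathcal U$. Its restriction $L_1$ to $\mathcal U^\perp$ has eigenvalues in $[0,1)$.

We use the classical representation of such an estimator as a limit of Bayes rules (cf. Cohen, 1966). Put $a=(I-L_1)^{-1}b$, and independently draw
$$P\mu\sim N(0,\tau P),\qquad(I-P)\mu\sim N\big(a,L_1(I-L_1)^{-1}\big).$$
The posterior mean of the second component is $L_1(I-P)y+b$. Hence the Bayes risk is $ER_w(\mu)-\dim(\mathcal U)/(1+\tau)$. The benchmark in the theorem is at most $\min(R_w,R_k)$, so the minimax regret is at least
$$E\{R_w(\mu)-R_k(\mu)\}_+-\frac{\dim(\mathcal U)}{1+\tau}.$$

Neither risk depends on $P\mu$, so the expectation does not depend on $\tau$. Since $\operatorname{range}(L)=\sum_m\mathcal V_m$, the support of $(I-P)\mu$ contains the line $a+tv$, $t\in\mathbb R$. Along this line, $R_k$ is constant, whereas $R_w\ge t^2\|(I-L_1)v\|^2$ is unbounded. By continuity, the expectation is positive. Letting $\tau\to\infty$ completes the proof. ∎
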